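\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\capa}{\mathsf{cap}}
\newcommand{\cost}{\mathsf{cost}}

\begin{document}

\title{A Short Proof of the Large-Alphabet\\ Capacity Limits of Cyclic DNA Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A DNA synthesizer that cycles through $q$ symbols can write exactly the subsequences of its periodic schedule. Zrihan, Yaakobi and Yakhini showed that, when each strand uses a fraction $\rho$ of the cycles, the capacity in bits per cycle is nondecreasing in $q$ and tends to the binary entropy $H(\rho)$. For strands of unrestricted length it is nondecreasing and tends to $1$. We derive all of these statements from one elementary lemma, which counts the ways of synthesizing a given strand. The proof uses no recursion, code construction or capacity formula. It covers every real $\rho\in[0,1]$, whereas the original argument treats rational $\rho$, and it shows that both capacities are within $\log_2(q+1)/q$ of their limits. We also give brief proofs of the rate and cost optimization theorems of the same paper.
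\end{abstract}

\section{Introduction}
DNA can hold digital information densely and for a long time \cite{Church,Goldman}. The data is encoded as a collection of short strands, called oligos, which are synthesized, stored, and later sequenced. Synthesis is a slow and expensive stage of this pipeline.

In photolithographic synthesis \cite{Antkowiak}, many oligos grow side by side. Each cycle makes one symbol available, and each oligo either takes that symbol or waits. The oligos that can be produced are thus the subsequences of the machine's schedule. Composite letters and shortmers \cite{Anavy,Preuss} provide more than four symbols, so it is natural to ask how much a large alphabet can gain per cycle.

Write $[n]=\{1,\dots,n\}$. The schedule considered here is $A_q[C]$, the first $C$ symbols of the alternating sequence $A_q=12\cdots q\,12\cdots q\cdots$ over $[q]$. Oligos have length $L=\lfloor\rho C\rfloor$, or else unrestricted length. Hirschberg and R\'egnier \cite{HR} counted the subsequences of $A_q[C]$. Lenz et al.\ expressed the resulting capacities through roots of polynomials, first for unrestricted length \cite{Lenz20} and then for fixed $\rho$ \cite{Lenz21}. Zrihan, Yaakobi and Yakhini \cite[Thm.~1]{ZYY} showed that these capacities are nondecreasing in $q$, with limits $1$ and $H(\rho)$, respectively.

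Our aim is a simpler proof of that theorem. The idea is that an oligo determines the cycles that produced it once we know how many symbols it took from each period of $A_q$. This extra information costs at most $\log_2(q+1)$ bits per $q$ cycles, which is negligible when $q$ is large.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:limits} proves the theorem and compares the proof with earlier ones. Section~\ref{sec:opt}, on which that proof does not depend, treats the two optimization theorems of \cite{ZYY}. Section~\ref{sec:disc} discusses limitations.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsection{Subsequences and Embeddings}
Let $q,C\ge1$ and $0\le L\le C$ be integers, and let $M_q(C,L)$ count the distinct length-$L$ subsequences of $A_q[C]$. An \emph{embedding} of a word $w=w_1\cdots w_L$ is a set $\{p_1<\dots<p_L\}\subseteq[C]$ such that position $p_i$ of $A_q$ holds $w_i$ for every $i$. Its \emph{gaps} are the $L$ numbers $p_i-p_{i-1}$, where $p_0=0$. Every subset of $[C]$ is an embedding of exactly one word.

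\subsection{Capacity}
As in \cite{Lenz21,ZYY}, the capacities for fixed and for unrestricted length are
\begin{align*}
\capa(q,\rho)&\triangleq\limsup_{C\to\infty}\frac1C\log_2 M_q(C,\lfloor\rho C\rfloor),\\
\capa(q)&\triangleq\limsup_{C\to\infty}\frac1C\log_2\sum_{L=0}^C M_q(C,L).
\end{align*}
Let $H(\rho)=-\rho\log_2\rho-(1-\rho)\log_2(1-\rho)$, with $H(0)=H(1)=0$. The only outside fact in the main proof is the textbook estimate \cite[Sec.~11.1]{CT}, which \cite{ZYY} also uses:
\begin{equation}\label{eq:binom}
\lim_{C\to\infty}\frac1C\log_2\binom{C}{\lfloor\rho C\rfloor}=H(\rho),\qquad 0\le\rho\le1 .
\end{equation}

\textbf{Problem 1.} Working directly from the definitions, show that both capacities are monotone in $q$ and find their limits.

\section{Information-Theoretic Limits}\label{sec:limits}
\subsection{Counting the Embeddings of an Oligo}
\begin{lemma}\label{lem:emb}
Every subsequence $w$ of $A_q[C]$ has
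\begin{enumerate}
\item[(a)] exactly one embedding whose gaps are all at most $q$;
\item[(b)] at most $(q+1)^{C/q}$ embeddings in total.
\end{enumerate}
\end{lemma}
\begin{proof}
Any $q$ consecutive positions of $A_q$ hold each symbol exactly once.

(a) An embedding therefore satisfies $p_i-p_{i-1}\le q$ if and only if $p_i$ is the first position after $p_{i-1}$ that holds $w_i$. So the condition singles out the leftmost (greedy) embedding. That embedding stays inside $[C]$, since each greedy choice is no later than the corresponding position of any given embedding.

(b) Cut $A_q[C]$ into $\lfloor C/q\rfloor$ full periods and a shorter, possibly empty, last piece. Record how many positions the embedding uses in each full period. There are at most $(q+1)^{\lfloor C/q\rfloor}$ possible records. The record tells us which piece each letter of $w$ comes from, and the letter occurs only once in that piece. Hence the record determines the embedding.
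\end{proof}

For example, take $w=2312$ in $A_3[8]=123\,|\,123\,|\,12$. The record $(1,1)$ splits $w$ as $2\,|\,3\,|\,12$ and forces the embedding $\{2,6,7,8\}$.

\begin{theorem}\label{thm:main}
Let $\varepsilon_q=\log_2(q+1)/q$. For every integer $q\ge1$ and every real $\rho\in[0,1]$,
\begin{gather}
H(\rho)-\varepsilon_q\le\capa(q,\rho)\le\capa(q+1,\rho)\le H(\rho),\label{eq:fixed}\\
1-\varepsilon_q\le\capa(q)\le\capa(q+1)\le1.\label{eq:free}
\end{gather}
In particular, as $q\to\infty$, we have $\capa(q,\rho)\to H(\rho)$ uniformly in $\rho$, and $\capa(q)\to1$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:emb}(a), $M_q(C,L)$ is the number of $L$-subsets of $[C]$ whose gaps are all at most $q$. This condition only weakens as $q$ grows. By Lemma~\ref{lem:emb}(b), at most $2^{\varepsilon_qC}$ of the $\binom CL$ subsets spell the same word. Thus
\begin{equation}\label{eq:chain}
2^{-\varepsilon_qC}\tbinom CL\le M_q(C,L)\le M_{q+1}(C,L)\le\tbinom CL .
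\end{equation}
For \eqref{eq:fixed}, put $L=\lfloor\rho C\rfloor$ and use \eqref{eq:binom}. For \eqref{eq:free}, sum over $L$ and use $\sum_L\binom CL=2^C$. In each case, take logarithms, divide by $C$, and pass to the upper limit as $C\to\infty$. The last assertion holds because $\varepsilon_q\to0$.
\end{proof}

\subsection{Comparison with Earlier Approaches}
Theorem~\ref{thm:main} contains all of \cite[Thm.~1]{ZYY}. The proof there obtains monotonicity from a recursion of \cite{HR} for deletion spheres, by an induction on $q$ that is not written out. For the lower bound it builds a code that takes the same number of symbols from every period. This requires $\rho q$ to be an integer. The argument therefore writes $\rho=s/t$ and takes nested limits along $q=nt$ and $C=mnt$, and, as its authors note, it formally covers only rational $\rho$.

Here monotonicity is an inclusion of sets, and the lower bound is the pigeonhole principle. Since \eqref{eq:chain} holds for all $q$, $C$ and $L$, no divisibility condition or approximation of $\rho$ arises.

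Another possible route is to find the capacity exactly and then let $q$ grow. For $\frac{2}{q+1}<\rho<1$, the formula of \cite{Lenz21} involves the root in $(0,1)$ of $\sum_{i=1}^q(1-\rho i)x^i$, and it was derived by multivariate analytic combinatorics. Li, Yu and Ge \cite{LYG} estimate the same counts for fixed $q$ by exponential tilting. These methods give finer information, but they need an asymptotic theorem first and an analysis of an implicit parameter afterwards.

Both parts of Lemma~\ref{lem:emb} have precedents. Part~(a) is the known description of synthesis time by successive differences \cite{Lenz20}; see also \cite[Lemma~8]{LYG}. The injectivity in part~(b), for one constant record, is what underlies \cite[Lemma~2]{ZYY}. Revealing how many symbols survive in each block is also a familiar device for bounding the capacity of the deletion channel, used by Fertonani and Duman \cite{FD}. The simplification here comes from counting all records at once instead of choosing one, and from reading monotonicity off the gaps.

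\section{Optimizing the Rate and the Synthesis Cost}\label{sec:opt}
\subsection{Mixing Alphabet Sizes}
The multi-size alphabet encoder of \cite{ZYY} writes a fraction $\alpha_i$ of the oligo over an alphabet of size $i\in[q]$. Asymptotically, each symbol of that part carries $\log_2 i$ bits and takes $(i+1)/2$ cycles. The rate is then $R=\rho\sum_i\alpha_i\log_2i$, subject to
\begin{equation}\label{eq:lp}
\alpha_i\ge0,\qquad\sum_{i=1}^q\alpha_i=1,\qquad\sum_{i=1}^q i\alpha_i=\frac2\rho-1 .
\end{equation}
The next statement is \cite[Thm.~2]{ZYY}. The standard chord bound for a concave function replaces the exchange argument used there.

\begin{theorem}\label{thm:rate}
Let $s\in[q-1]$ and $\frac2{s+2}\le\rho\le\frac2{s+1}$. The maximum of $R$ subject to \eqref{eq:lp} is
\[
(\rho(s+2)-2)\log_2s+(2-\rho(s+1))\log_2(s+1).
\]
\end{theorem}
\begin{proof}
The affine function
\[
\ell(x)=(s+1-x)\log_2s+(x-s)\log_2(s+1)
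\]
agrees with $\log_2x$ at $s$ and $s+1$. By concavity, $\log_2i\le\ell(i)$ for every positive integer $i$. Hence $R\le\rho\,\ell(2/\rho-1)$, which is the stated value. Since $2/\rho-1\in[s,s+1]$, some solution of \eqref{eq:lp} is supported on $\{s,s+1\}$, and it attains equality.
\end{proof}

\subsection{The Minimum Cost}
Let $\alpha>0$ be the price of a cycle and $\beta>0$ the price of a synthesized symbol. Assuming coding at capacity, and ignoring indexing and rounding, \cite{ZYY} models the cost of storing $N>0$ bits as
\[
\cost^*(N,C,q,\rho)=\alpha C+\beta N\frac{\rho}{\capa(q,\rho)} .
\]
We read a zero denominator as infinite cost.

Since $H$ is strictly concave and $H(0)=0$, the continuous function $\rho/H(\rho)$ is strictly increasing on $(0,1)$. Its limits at the endpoints are $0$ and $\infty$. For $q\ge2$, let $\rho^*$ be the point where it equals $1/\log_2q$. Theorem~4 of \cite{ZYY} reduces the search for a cheapest $\rho$ to the interval $[\frac2{q+1},\rho^*]$. In fact the left endpoint is always a minimizer.

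\begin{theorem}\label{thm:cost}
Let $q\ge2$ and $\rho_0=\frac2{q+1}$. Then
\[
\min_{0<\rho\le1}\cost^*(N,C,q,\rho)=\alpha C+\frac{\beta N}{\log_2q},
\]
and every $\rho\in(0,\rho_0]$ attains the minimum. Moreover $\rho_0\le\rho^*$, so $[\rho_0,\rho^*]$ contains a minimizer.
\end{theorem}
\begin{proof}
From $M_q(C,L)\le q^L$ we get $\capa(q,\rho)\le\rho\log_2q$, so the cost is never below the stated value.

Now let $\rho\le\rho_0$ and $L=\lfloor\rho C\rfloor$. By Lemma~\ref{lem:emb}(a), $M_q(C,L)$ counts the gap vectors $g\in[q]^L$ with sum at most $C$. The sums of $g$ and of its reflection $(q+1-g_i)_{i\le L}$ add up to $(q+1)L\le2C$, so at least one of the two vectors is counted. Hence $M_q(C,L)\ge q^L/2$ and $\capa(q,\rho)=\rho\log_2q$, which gives the stated cost.

Finally, Theorem~\ref{thm:main} gives $H(\rho_0)\ge\capa(q,\rho_0)=\rho_0\log_2q$. Thus $\rho_0/H(\rho_0)\le1/\log_2q$, and $\rho_0\le\rho^*$.
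\end{proof}

The reflection is the idea behind the encoder of \cite{Lenz20}, and the value of $\capa(q,\rho)$ for $\rho\le\rho_0$ is known from \cite{Lenz21}. We included the argument to keep the proof self-contained.

\section{Discussion}\label{sec:disc}
Monotonicity and both capacity limits follow from the single finite inequality \eqref{eq:chain}. We note two limitations. First, we do not claim that the error term $\varepsilon_q$ is sharp. For unrestricted length the convergence is known to be exponentially fast in $q$, through the connection with higher-order Fibonacci numbers \cite{WC}. Second, the proof counts oligos and does not supply an efficient encoder. It therefore does not replace the constructions of \cite{ZYY}, such as their balanced encoder for $\rho$ near $\frac12$.

\end{document}
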